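\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sb}{\hat{S}^{(b)}}
\DeclareMathOperator{\aggr}{aggr}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A short proof of familywise error control for\\
sequential rejection with multiple sample splits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mandozzi and
B\"uhlmann on familywise error control for groups of variables in a
high-dimensional linear model. Within each sample split, the smallest
adjusted p-value of a true null hypothesis is itself a p-value, and any
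false rejection forces the aggregate of these minima below the nominal
level. The aggregation rule therefore has to be analyzed only once, and
without multiplicity weights. We obtain the original bound under a strictly
weaker assumption on this rule.
\end{abstract}

{\bf Keywords and phrases:} Familywise error rate; Linear model; Merging of
p-values; Multiple testing; Sample splitting; Sequential rejection.

\section{Introduction}

Sample splitting makes classical tests available in regression with more
variables than observations: one half of the data selects a small model, and
the other half tests within it. When many groups of variables are tested and
the split is repeated many times, an error guarantee has to account for both
kinds of multiplicity.

The setting is the Gaussian linear model
$$\by=\bx\beta^0+\varepsilon,\qquad
\varepsilon\sim\mathcal{N}_n(0,\sigma^2I),$$
where the $n\times p$ design $\bx$ is fixed and $p$ may exceed $n$. Let
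$S_0=\{j:\beta^0_j\neq0\}$, and fix a collection $\cC$ of subsets of
$\{1,\ldots,p\}$, called clusters. The hypothesis $H_{0,C}$ states that
$C\cap S_0=\emptyset$, so the false hypotheses are indexed by
$$\cF=\{C\in\cC: C\cap S_0\neq\emptyset\}.$$
\citet[Theorem 1]{MB16b} show that their sequential procedure rejects only
members of $\cF$ with probability at least $(1-\delta)^B-\alpha$. Here
$\alpha$ is the nominal level, $B$ is the number of splits, and $\delta$
bounds the probability that screening misses an active variable in a given
split.

Their proof verifies the two conditions of the sequential rejection
principle of \citet{GS10}. It conditions on the success of all screenings,
applies a weighted aggregation inequality to each true hypothesis, and
rearranges the resulting double sum over clusters and splits. We instead
take a minimum over the true hypotheses \emph{before} aggregating. This
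leaves one ordinary p-value per split. The weighted inequality, the double
sum and the conditioning on successful screening are then unnecessary, and
no outside theorem on multiple testing is invoked.

\paragraph{Relation to other work.}
Screening followed by testing is due to \citet{WR09}, aggregation over splits
to \citet{MMB09}, and its hierarchical version to \citet{MB16a}. Our argument
borrows three known ideas. Inspecting the first false rejection goes back to
\citet{Holm79} and underlies the principle of \citet{GS10}. Reducing to one
test of all the true hypotheses is the idea of closed testing \citep{MPG76},
used with weighted Bonferroni tests by \citet{HBM07}. Replacing the p-values
of a failed split by 1 is a device from \citet{MMB09}. What we add is the
observation that the minimum over true hypotheses can be moved inside the
aggregation rule. The rule then only needs to be a p-merging function in the
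sense of \citet{VW20}. The later inheritance rule of \citet{RB21} starts from
one valid p-value per cluster, and does not cover adjustments that vary with
the split. We know of no earlier simplification of the proof considered here.

\paragraph{Outline of the paper.}
Section \ref{sec:blocks} recalls the procedure and its assumptions. Section
\ref{sec:FWER} states the theorem and discusses its hypotheses. The proofs are
in the Appendix.

\section{The four building blocks}\label{sec:blocks}

The construction and the labels (A1)--(A6) are those of \citet{MB16b}; we
refer to the arXiv version of that paper. For $b=1,\ldots,B$, the observations
are divided into a screening half $N_{in}^{(b)}$ of size $\lfloor n/2\rfloor$
and a testing half $N_{out}^{(b)}$. Let $\xi_b$ denote this split together with
any randomization used in screening, such as cross-validation folds. Let
$\cG_b$ be the $\sigma$-field generated by $\xi_b$ and the responses in
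$N_{in}^{(b)}$. By \emph{random splitting} we mean the usual scheme:
$\xi_1,\ldots,\xi_B$ are i.i.d.\ and independent of $\by$, and the same
screening rule is used each time.

\subsection{Screening}
The screening half yields a $\cG_b$-measurable set
$\Sb\subseteq\{1,\ldots,p\}$. Write $A_b=\{\Sb\supseteq S_0\}\in\cG_b$.
\begin{itemize}
\item[(A1)] \emph{Sparsity:} $|\Sb|<n/2$.
\item[(A2)] \emph{$\delta$-Screening:} $\PP[A_b]\geq1-\delta$, where
$\delta\in(0,1)$.
\end{itemize}

\subsection{Testing}
The testing half yields a p-value $p^{C,(b)}$ for $H_{0,C\cap\Sb}$, which is
set to 1 if $C\cap\Sb=\emptyset$. Its validity is required with the screening
half held fixed.
\begin{itemize}
\item[(A3)] \emph{Correct testing:} whenever $H_{0,C\cap\Sb}$ is true,
$\PP[p^{C,(b)}\leq t\mid\cG_b]\leq t$ for all $t\in(0,1)$.
\end{itemize}
In particular, this inequality holds for all $C\in\cC\setminus\cF$. We also
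treat a weaker assumption, suited to tests that need a correctly specified
submodel.
\begin{itemize}
\item[(A3$'$)] For $C\in\cC\setminus\cF$, the inequality in (A3) holds on the
event $A_b$.
\end{itemize}

\subsection{Multiplicity adjustment}
For $C\in\cC$ and $\cR\subseteq\cC$, a $\cG_b$-measurable factor
$m_C^{(b)}(\cR)\in[1,\infty]$ is given. In \citet{MB16b} these factors are
computed from $\Sb$. With $1/\infty=0$, the requirements are as follows.
\begin{itemize}
\item[(A4)] \emph{Monotonicity:} $m_C^{(b)}(\cR)\geq m_C^{(b)}(\cR')$ for
$\cR\subseteq\cR'$.
\item[(A5)] \emph{Single step:}
$\sum_{C\in\cC\setminus\cR}1\{C\cap\Sb\neq\emptyset\}/m_C^{(b)}(\cR)\leq1$
for every $\cR$.
\end{itemize}
The adjusted p-values are
$$P_C^{(b)}(\cR)=\min\{1,\;p^{C,(b)}m_C^{(b)}(\cR)\},$$
understood as 1 when the factor is infinite.

\subsection{Aggregation}
Call a $[0,1]$-valued random variable $U$ a \emph{valid p-value} if
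$\PP[U\leq t]\leq t$ for all $t\in(0,1)$. The splits are combined by a
function $\aggr:[0,1]^B\to[0,1]$ that is nondecreasing in each argument.
Arguments above 1 are truncated. The original assumption on this function is
the following.
\begin{itemize}
\item[(A6)] \emph{Aggregation:} for any given cluster $C$, sets $\Sb$ and
factors $m_b\geq1$, and any valid p-values $U_1,\ldots,U_B$ with $U_b=1$ when
$C\cap\Sb=\emptyset$,
$$\PP[\aggr(U_1m_1,\ldots,U_Bm_B)\leq\alpha]\leq
\frac{\alpha}{B}\sum_{b=1}^B\frac{1\{C\cap\Sb\neq\emptyset\}}{m_b},
\qquad\alpha\in(0,1).$$
\end{itemize}
We use only the special case in which all factors and all indicators equal 1.
\begin{itemize}
\item[(A6$'$)] If $U_1,\ldots,U_B$ are valid p-values, then so is
$\aggr(U_1,\ldots,U_B)$.
\end{itemize}
For $B\geq2$ this is strictly weaker: $\aggr(u)=u_1$ satisfies (A6$'$), but
violates (A6) when $U_1$ is uniform, $m_1=1$ and $m_2=\cdots=m_B=2$.

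\subsection{The procedure}
Fix $\alpha\in(0,1)$. The rejected collections are $\cR_0=\emptyset$,
\begin{equation}\label{eq:procedure}
\cR_{i+1}=\cR_i\cup\Big\{C\in\cC\setminus\cR_i:\
\aggr\big(P_C^{(1)}(\cR_i),\ldots,P_C^{(B)}(\cR_i)\big)\leq\alpha\Big\},
\end{equation}
and $\cR_\infty=\bigcup_i\cR_i$.

\section{Familywise error control}\label{sec:FWER}

\begin{theo}\label{theo:FWER}
Assume (A4), (A5) and (A6$\,'$), and let $i\in\{0,1,\ldots,\infty\}$.
\begin{itemize}
\item[(a)] Under (A3), for any scheme of splitting,
$\PP[\cR_i\subseteq\cF]\geq1-\alpha$.
\item[(b)] Under (A2) and (A3$\,'$), with random splitting,
$\PP[\cR_i\subseteq\cF]\geq(1-\delta)^B-\alpha$.
\end{itemize}
\end{theo}

See Section \ref{sec:proof} for the proof. Since (A6) implies (A6$'$) and
$1\geq(1-\delta)^B$, part (a) already contains Theorem 1 of \citet{MB16b}.
Part (b) gives their bound also when (A3) is understood to hold only after
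successful screening. Assumption (A1) serves to make the tests available and
has no role in the proof.

\subsection{Screening and testing}
For the partial F-test, the relevant statement is part (b). Indeed, on $A_b$
and given $\cG_b$, the testing half follows a Gaussian linear model in the
screened variables. Hence (A3$'$) holds under (A1), provided the screened
design on the testing half has full column rank.

The events $A_b$ depend on the same data and need not be independent. The
inequality $\PP[\bigcap_bA_b]\geq(1-\delta)^B$, which \citet{MB16b} deduce
from (A2) without further argument, comes from random splitting through
Jensen's inequality. For arbitrary splits, a union bound in its place gives
part (b) with $1-B\delta-\alpha$.

Random splitting cannot simply be dropped from part (b). Take $n=4$, $p=2$,
all entries of $\bx$ equal to 1, $\beta^0=(1,0)^T$, $\cC=\{\{2\}\}$, all
factors equal to 1, $B=2$ and $\aggr(u)=\min\{1,2u_1,2u_2\}$. Fix the
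screening halves $\{1,2\}$ and $\{1,3\}$. Let
$(\hat S^{(1)},\hat S^{(2)})$ be $(\{1\},\{2\})$ if $Y_1>1$ and
$(\{2\},\{1\})$ otherwise. With the F-test, all other assumptions of part (b)
hold for $\delta=1/2$. However, one split always selects variable 2, and its
p-value tends to 0 in probability as $\sigma\to0$. Thus
$\PP[\cR_1\subseteq\cF]\to0$, whereas $(1-\delta)^B-\alpha>0$ for
$\alpha<1/4$.

\subsection{Concrete aggregation rules}
A further saving is that concrete rules need to be checked only without
weights. Let $q_\gamma(u)$ be the $\lceil\gamma B\rceil$-th smallest component
of $u$. The next result is essentially due to \citet{MMB09} and is not used in
the proof of Theorem \ref{theo:FWER}.

\begin{prop}\label{prop:quantiles}
Let $0<\gamma_0\leq\gamma_1\leq1$ and $c=1+\log(\gamma_1/\gamma_0)$. Then
$$\aggr(u)=\min\Big\{1,\;c\inf_{\gamma_0\leq\gamma\leq\gamma_1}
q_\gamma(u)/\gamma\Big\}$$
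satisfies (A6$\,'$).
\end{prop}

See Section \ref{sec:proofprop} for the proof. The choice $\gamma_0=\gamma_1$
gives the fixed quantile rule of \citet{MB16b}. The choice $\gamma_1=1$ covers
their adaptive rule, because restricting the infimum to an open interval or a
grid can only increase it.

\section{Conclusions}
A familywise error of the sequential procedure implies that a single
multi-split test, with no multiplicity weights at the aggregation stage,
rejects a true hypothesis. This fact yields the theorem of \citet{MB16b} for
every collection of clusters and every adjustment satisfying (A4) and (A5),
and extends it to all monotone p-merging functions.

\section{Appendix}

\subsection{Proof of Theorem \ref{theo:FWER}}\label{sec:proof}
\begin{proof}
Since $\cR_i\subseteq\cR_\infty$, it suffices to treat $i=\infty$.

(a) Put
$$U_b=\min_{C\in\cC\setminus\cF}P_C^{(b)}(\cF),$$
with $\min\emptyset=1$. Given $\cG_b$, the factors are constants, and
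$p^{C,(b)}=1$ if $C$ misses $\Sb$. So for $t\in(0,1)$, the union bound, (A3)
and (A5) give
$$\PP[U_b\leq t\mid\cG_b]\leq\sum_{C\in\cC\setminus\cF}
\frac{t\,1\{C\cap\Sb\neq\emptyset\}}{m_C^{(b)}(\cF)}\leq t.$$
Thus each $U_b$ is a valid p-value.

If $\cR_\infty\not\subseteq\cF$, consider the first erroneous step:
$\cR_k\subseteq\cF$ and some $C\in\cR_{k+1}\setminus\cF$. By (A4),
$U_b\leq P_C^{(b)}(\cF)\leq P_C^{(b)}(\cR_k)$ for every $b$. As $\aggr$ is
nondecreasing, (\ref{eq:procedure}) gives
$$\aggr(U_1,\ldots,U_B)\leq\alpha.$$
By (A6$'$), this event has probability at most $\alpha$.

(b) Replace each $p^{C,(b)}$ by 1 outside $A_b$. Since $A_b\in\cG_b$, the new
p-values satisfy the inequality in (A3) for all $C\in\cC\setminus\cF$, which
is all that was used in (a). The procedure is unchanged on $A=\bigcap_bA_b$,
so (a) gives $\PP[\cR_\infty\subseteq\cF]\geq\PP[A]-\alpha$. Given $\by$, the
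events $A_b$ are independent with a common probability $\pi(\by)$. By Jensen's
inequality and (A2),
\[
\PP[A]=\EE\big[\pi(\by)^B\big]\geq\big(\EE[\pi(\by)]\big)^B
\geq(1-\delta)^B.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:quantiles}}\label{sec:proofprop}
\begin{proof}
We follow the Markov inequality argument of \citet{MMB09}. Let
$U=(U_1,\ldots,U_B)$ consist of valid p-values, let $0<\alpha<s<1$, and put
$t=s/c$. The nonincreasing function
$$f(x)=\sup_{\gamma_0\leq\gamma\leq\gamma_1}1\{x\leq t\gamma\}/\gamma$$
equals $1/\gamma_0$ on $[0,t\gamma_0]$, equals $t/x$ on
$(t\gamma_0,t\gamma_1]$, and vanishes beyond. Hence
$\EE[f(U_b)]\leq\int_0^1f(x)\,dx=tc=s$. If $\aggr(U)\leq\alpha$, then
$q_\gamma(U)\leq t\gamma$ for some $\gamma\in[\gamma_0,\gamma_1]$. At least
$\gamma B$ indices then have $f(U_b)\geq1/\gamma$, so $\sum_bf(U_b)\geq B$.
Markov's inequality bounds the probability of this by $s$. Let
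$s\downarrow\alpha$.
\end{proof}

\end{document}
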